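# Characterizing Transformer Extrapolation on Stationary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model extrapolates in length when its perplexity stays stable beyond the training length. Qin, Zhong and Deng proved that one attention layer behaves like a sliding window if the series $\sum_t b_t$ of its exponentiated Relative Positional Encoding (RPE) converges. We give a necessary and sufficient condition that applies to perplexity itself, at every fixed depth. We assume an additive RPE that is bounded above, bounded Lipschitz layers and stationary data, and we ask that the change in perplexity beyond length $m$ vanish as $m\to\infty$. All such models extrapolate on all such data if and only if the Fourier transform of the normalized weights $(b_0,\dots,b_{n-1})$ converges in density at every frequency. This is strictly weaker than summability and holds for every nonincreasing RPE. Summability is instead the exact condition for extrapolation to be uniform over the data, and for it to survive all small perturbations of the RPE. We also determine the worst-case perplexity gap up to model-dependent constants, over all stationary data and, for divergent series, over short-memory data.

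## 1 Introduction

Transformers (Vaswani et al. 2017) are trained on sequences of limited length and often run on longer ones. A common way to keep their perplexity stable is to add a bias $r_t$ to the attention score at distance $t$. ALiBi (Press, Smith, and Lewis 2022) uses a linear bias, Kerple (Chi et al. 2022) a logarithmic or power bias, and Sandwich (Chi, Fan, and Rudnicky 2022) a sum of cosines. Qin, Zhong, and Deng (2024) asked which biases work. Writing $b_t=e^{r_t}$, they proved that $\sum_t b_t<\infty$ makes one attention layer close to a windowed layer. The passage to the perplexity of a deep model, and the necessity of the condition, were examined by experiment.

Later work has clarified the behavior of attention at long lengths. Veličković et al. (2025) show that attention with bounded scores disperses. Vetcha (2026) takes a convergent softmax normalizer as a criterion for extrapolation. Closest to us, Lian (2026) observes that summability is equivalent to a fixed window keeping a positive share of one head's attention, and computes that share for power laws. Xu and Fang (2026) apply Birkhoff's theorem to attention without a bias, and Xiang (2026) bounds the influence of a prompt in deep models with bounded scores. Huang et al. (2024) and Izzo, Nichani, and Lee (2025) study when agreement on short inputs forces agreement on long ones, while Blumer et al. (2026) study self-generated text. To our knowledge, the RPEs that keep perplexity stable have not been characterized.

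We give such a characterization for additive RPEs that are bounded above, bounded Lipschitz models of fixed size, and stationary data. Extrapolation is understood in the limit of large training length. Theorem 4 shows that a Fourier condition is necessary and sufficient for every model to extrapolate on every source. It covers many RPEs with divergent series, including Sandwich and logarithmic Kerple with any positive exponent. Fourier criteria are classical for *linear* weighted ergodic averages (see Lin, Olsen, and Tempelman 1999). The new steps are to carry convergence through nonlinear causal layers with no regularity of $b$, and to recover the criterion from perplexity alone.

We then identify what summability adds. It is equivalent to robustness under perturbation of the RPE (Theorem 6) and to uniformity over the data (Theorem 8). We also obtain sharp orders for the receptive field at every depth (Theorem 7) and for the perplexity gap (Theorems 8 and 9). The theorem of Qin, Zhong, and Deng follows from the one-layer case of the upper bound in Theorem 7.

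## 2 Preliminary

We write $\langle z_n\rangle_N=\frac1N\sum_{n=1}^N z_n$. A bounded sequence *converges in density* if $\langle|z_n-z|\rangle_N\to0$ for some $z$. The point mass at $h$ is $\delta_h$. The 1-Wasserstein distance $W(\nu,\nu')$ is the least transport cost between $\nu$ and $\nu'$. It equals the supremum of $\int\psi\,d(\nu-\nu')$ over 1-Lipschitz $\psi$.

### 2.1 Softmax attention

Let $\mathcal V$ be a finite vocabulary and $D\subset\mathbb R^d$ the closed ball of radius $\Lambda$ about $0$. A head has maps $\mathbf q,\mathbf k,\mathbf v:D\to D$. Given a state $h$ and a probability measure $\nu$ of context states, it returns

$$A(h,\nu)=\frac{\int w(h,g)\mathbf v(g)\,d\nu(g)}{\int w(h,g)\,d\nu(g)},\qquad w(h,g)=\exp\big(\mathbf q(h)^\top\mathbf k(g)/\sqrt d\big).$$

Layer $l$ combines $H$ heads through a map $\Phi_l:D^{H+1}\to D$:

$$\Psi_l(h,\nu)=\Phi_l\big(h,A_{l,1}(h,\nu),\dots,A_{l,H}(h,\nu)\big).$$

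A model $\mathcal F$ consists of an embedding $\mathrm{emb}:\mathcal V\to D$, $L$ layers, and a logit map $D\to[-\Lambda,\Lambda]^{\mathcal V}$ followed by a softmax. The class $\mathcal T=\mathcal T(\mathcal V,L,H,d,\Lambda)$ contains the models whose maps $\mathbf q,\mathbf k,\mathbf v,\Phi_l$ and logit map are $\Lambda$-Lipschitz.

This covers residual connections, MLPs and layer normalization with a positive regularizer. Indeed, attention returns convex combinations, so the reachable states are bounded at all lengths. Each map can then be preceded by a projection onto a ball without changing the model. Thus any bounded set of weights of a standard architecture lies in one class.

Below, $C\ge1$ denotes constants that depend only on the class.

**Lemma 1.** *We have $\|\Psi_l(h,\nu)-\Psi_l(h',\nu')\|\le C\big(\|h-h'\|+W(\nu,\nu')\big)$. The log-loss of each token is a bounded, $C$-Lipschitz function of the final state.*

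*Proof.* The functions $w$ and $w\mathbf v$ are bounded and Lipschitz on $D\times D$, and $w\ge e^{-\Lambda^2}$. So both integrals in $A$, and their quotient, are Lipschitz in $(h,\nu)$. The log-loss is 2-Lipschitz in the supremum norm of the logits. ∎

Estimates of this kind are due to Vuckovic, Baratin, and Tachet des Combes (2020).

### 2.2 Relative positional encoding

Throughout, the biases $r_t\in[-\infty,\infty)$ are bounded above, $r_0$ is finite, and the heads share one RPE. Adding a constant to $r$ changes nothing, so we assume $0\le b_t\le1$ and $b_0>0$. Define

$$B_n=\sum_{t<n}b_t,\qquad B=\lim_n B_n,\qquad \mu_n(t)=\frac{b_t}{B_n}\quad(0\le t<n).$$

For $j\le n$, direct calculation gives

$$\|\mu_n-\mu_j\|_1=2\Big(1-\frac{B_j}{B_n}\Big),\qquad \|\mu_n\|_2^2\le\frac1{B_n}.\tag{1}$$

For $x\in\mathcal V^{\mathbb Z}$, let $h_n^l(x)$ be the layer-$l$ state at the last position of the input $x_{1-n},\dots,x_0$. Let $(Sx)_t=x_{t-1}$. Causal attention with the bias $r$ is the recursion

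$$h_n^0(x)=\mathrm{emb}(x_0),\qquad h_n^l(x)=\Psi_l\Big(h_n^{l-1}(x),\ \sum_{t<n}\mu_n(t)\,\delta_{h_{n-t}^{l-1}(S^tx)}\Big).\tag{2}$$

### 2.3 Definition of length extrapolation

A *source* is a stationary process $X=(X_t)_{t\in\mathbb Z}$ on $\mathcal V$. One example is a finite corpus read cyclically from a uniform starting point. Let $\ell_n$ be the expected log-loss of predicting $X_1$ from $h_n^L(X)$. Evaluation on nonoverlapping segments of length $N$ gives $\ln\mathrm{ppl}_N=\langle\ell_n\rangle_N$.

**Definition.** The *perplexity gap* at training length $m$ is

$$G_m(\mathcal F,X)=\sup_{n\ge m}|\ln\mathrm{ppl}_n-\ln\mathrm{ppl}_m|.$$

The model *extrapolates* on $X$ if $G_m\to0$, or equivalently if $\mathrm{ppl}_n$ converges.

Qin, Zhong, and Deng require $|\mathrm{ppl}_n-\mathrm{ppl}_m|/\mathrm{ppl}_m$ to stay below a small tolerance. Our definition asks that every tolerance be met for all $n\ge m$ once $m$ is large.

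### 2.4 Sliding window attention

The error of keeping only the last $j$ tokens is

$$\Delta_j(\mathcal F)=\sup_x\sup_{n\ge j}\|h_n^L(x)-h_j^L(x)\|.$$

In this notation, the earlier theorem says that $B<\infty$ implies $\Delta_j\to0$ for one attention layer.

## 3 Transformer Extrapolation Characterization

We first state the condition and prove that it is exact. We then study receptive fields and rates, and finish with two examples.

### 3.1 The hypothesis

The window property asks that distant tokens have almost no effect. Stable perplexity only needs their effect to settle down. Stationary data decompose into frequencies, and the response of the RPE at frequency $\theta$ is

$$\hat\mu_n(\theta)=\frac{\sum_{t<n}b_te^{it\theta}}{\sum_{t<n}b_t}.$$

This suggests the following replacement for summability.

**Condition (F).** *For every real $\theta$, the sequence $\hat\mu_n(\theta)$ converges in density.*

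If $B<\infty$, the numerator and denominator both converge, so (F) holds.

### 3.2 The conditions

A deep layer reads states that were computed from shorter contexts, and these may not have settled. Their effect is measured by the operator

$$(Pa)_n=\sum_{t<n}\mu_n(t)\,a_{n-t}.$$

**Lemma 2.** *If $a_n\ge0$ and $\langle a_n\rangle_N\to0$, then $\langle(Pa)_n\rangle_N\to0$.*

*Proof.* We have

$$\sum_{n\le N}(Pa)_n=\sum_{s=1}^Nc_sa_s,\qquad c_s=\sum_{t=0}^{N-s}\frac{b_t}{B_{s+t}}.$$

The coefficients $c_s$ are nonincreasing in $s$, and $c_{N+1}=0$. Their sum is $N$, because $P$ preserves constants. Also,

$$c_1=\sum_{t<N}\frac{B_{t+1}-B_t}{B_{t+1}}\le1+\ln\frac{B_N}{b_0}=o(N).$$

Given $\epsilon>0$, choose $K$ with $\sum_{s\le j}a_s\le\epsilon j+K$ for all $j$. Summation by parts gives

$$\sum_{s\le N}c_sa_s\le\sum_{j\le N}(c_j-c_{j+1})(\epsilon j+K)=\epsilon N+Kc_1.$$

Divide by $N$, let $N\to\infty$, and then let $\epsilon\to0$. ∎

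Perplexity averages over positions, which could hide oscillations of $\hat\mu_n$. We exclude this by an argument in the spirit of the Tauberian theorems for slowly oscillating sequences. For $0<\eta<1$, put $I_N=\{n:N<n\le(1+\eta)N\}$. Call $N$ *$\eta$-slow* if $B_{\lfloor(1+\eta)N\rfloor}\le(1+2\eta)B_N$.

**Lemma 3.** *For each $\eta$, infinitely many $N$ are $\eta$-slow. If both $\langle\hat\mu_n(\theta)\rangle_N$ and $\langle|\hat\mu_n(\theta)|^2\rangle_N$ converge, then $\hat\mu_n(\theta)$ converges in density.*

*Proof.* Suppose that no $N\ge N_0$ is slow, and set $N_{k+1}=\lfloor(1+\eta)N_k\rfloor$. Then

$$(1+2\eta)^kb_0\le B_{N_k}\le N_k\le(1+\eta)^kN_0,$$

which is false for large $k$.

Now put $z_n=\hat\mu_n(\theta)$ and $z=\lim_N\langle z_n\rangle_N$. By assumption, $\langle|z_n-z|^2\rangle_N$ has a limit $\sigma^2$. For fixed $\eta$, subtracting partial sums shows that the means of $z_n$ and of $|z_n-z|^2$ over $I_N$ also tend to $z$ and $\sigma^2$.

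If $N$ is slow, (1) gives $|z_n-z_N|\le4\eta$ on $I_N$. Along slow $N$ we therefore have $|z_N-z|\le4\eta+o(1)$, and $|z_n-z|\le8\eta+o(1)$ throughout $I_N$. Hence $\sigma\le8\eta$ for every $\eta$, so $\sigma=0$. The Cauchy–Schwarz inequality finishes the proof. ∎

We can now prove the main result.

**Theorem 4.** *For an RPE that is bounded above, the following are equivalent.*

1. *Condition (F) holds.*
2. *For every class $\mathcal T$, of any depth, and every stationary source $X$, we have $\sup_{\mathcal F\in\mathcal T}G_m(\mathcal F,X)\to0$.*
3. *Every one-layer, one-head, attention-only model on four tokens extrapolates on every stationary ergodic source.*

The supremum in statement 2 allows the weights to depend on $m$, as they do after training, provided that they stay in one class.

*Proof.* Statement 2 contains statement 3, so two implications remain.

**1 implies 2.** Call a sequence of $D$-valued random variables $y_n$ *stable* if $\langle\mathbb E\|y_n-y\|\rangle_N\to0$ for some $D$-valued $y$. Write $\langle\!\langle\cdot\rangle\!\rangle$ for the average over $n\le N$ and $n'\le N'$. A sufficient condition for stability is

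$$\langle\!\langle\mathbb E\|y_n-y_{n'}\|\rangle\!\rangle\to0\qquad(N,N'\to\infty).\tag{3}$$

Indeed, (3) makes $\bar y_N=\langle y_n\rangle_N$ Cauchy in $L^1$, with a $D$-valued limit $y$. Taking $N'=N$ also gives $\langle\mathbb E\|y_n-\bar y_N\|\rangle_N\to0$.

We show by induction on $l$ that $h_n^l(X)$ is stable. For $l=0$ it does not depend on $n$. Suppose that $h_n^{l-1}(X)$ is stable with limit $g(X)$, and put

$$a_n=\mathbb E\|h_n^{l-1}(X)-g(X)\|,\qquad \nu_n=\sum_{t<n}\mu_n(t)\delta_{g(S^tX)},\qquad y_n=\Psi_l(g(X),\nu_n).$$

Couple $\nu_n$ with the measure in (2) by matching equal offsets $t$. Lemma 1 and stationarity give

$$\mathbb E\|h_n^l(X)-y_n\|\le C\big(a_n+(Pa)_n\big).\tag{4}$$

By Lemma 2, the means of the right side tend to zero. It remains to verify (3) for $y_n$.

Fix a continuous $\psi:D\to\mathbb R$. The sequence $\psi(g(S^tX))$ is bounded and stationary. By Herglotz's theorem, its second moments are the Fourier coefficients of a finite positive measure $\sigma_\psi$ on the circle. Consequently,

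$$\mathbb E\Big|\int\psi\,d(\nu_n-\nu_{n'})\Big|^2=\int|\hat\mu_n(\theta)-\hat\mu_{n'}(\theta)|^2\,d\sigma_\psi(\theta).\tag{5}$$

The double average of the integrand is at most $4$, and by (F) it tends to zero at every $\theta$. So the double average of (5) tends to zero by dominated convergence.

By the Arzelà–Ascoli theorem, the 1-Lipschitz functions on $D$ that vanish at $0$ have a finite $\epsilon$-net $\mathcal N$ in the supremum norm. Hence

$$W(\nu_n,\nu_{n'})\le2\epsilon+\sum_{\psi\in\mathcal N}\Big|\int\psi\,d(\nu_n-\nu_{n'})\Big|.$$

Applying Cauchy–Schwarz and letting $\epsilon\to0$, we get $\langle\!\langle\mathbb E\,W(\nu_n,\nu_{n'})\rangle\!\rangle\to0$. Lemma 1 now gives (3), which completes the induction.

The loss is Lipschitz in $h_n^L$, so $\ell_n$ converges in density and $G_m(\mathcal F,X)\to0$.

For uniformity, suppose that all component maps of $\mathcal F$ and $\mathcal F'$ differ by at most $\epsilon$ in the supremum norm. Their layer maps then differ by at most $C\epsilon$. By (2), Lemma 1 and induction, so do their states, on every input. Thus $|G_m(\mathcal F,X)-G_m(\mathcal F',X)|\le C\epsilon$ for all $m$. Arzelà–Ascoli gives a finite $\epsilon$-net of $\mathcal T$, and statement 2 follows.

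**3 implies 1.** We may assume $B=\infty$. Fix $\theta$ and take $\mathcal V=\{1,i,-1,-i\}\subset\mathbb C=\mathbb R^2$. Let $\varphi$ be uniform on the closed subgroup of $\mathbb R/2\pi\mathbb Z$ generated by $\theta$. Given $\varphi$, draw the tokens independently with

$$\Pr(X_t=z\mid\varphi)=\tfrac14\Big(1+\operatorname{Re}\big(\bar z\,e^{i(\varphi-t\theta)}\big)\Big).$$

This source is a factor of the product of an ergodic rotation and an i.i.d. process, so it is stationary and ergodic. We have $\mathbb E[X_t\mid\varphi]=\frac12e^{i(\varphi-t\theta)}$. Therefore $\mathbb E[X_s\bar X_t]=\frac14e^{i(t-s)\theta}$ for $s\ne t$.

Take $\mathbf q=\mathbf k=0$ and let the value be the token. The head outputs

$$u_n=\sum_{t<n}\mu_n(t)X_{-t},\tag{6}$$

which satisfies $|u_n|\le1$ and

$$\mathbb E[u_n\bar X_1]=\tfrac14e^{i\theta}\hat\mu_n(\theta),\qquad \mathbb E|u_n|^2=\tfrac14|\hat\mu_n(\theta)|^2+\tfrac34\|\mu_n\|_2^2.\tag{7}$$

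For $\kappa\in\mathbb C$, give token $z$ the logit $\operatorname{Re}(\bar z\kappa u_n)$. The expected loss is

$$\ell_n(\kappa)=\mathbb E\,Z(\kappa u_n)-\tfrac14\operatorname{Re}\big(\kappa e^{i\theta}\hat\mu_n(\theta)\big),$$

where

$$Z(u)=\ln(2\cosh\operatorname{Re}u+2\cosh\operatorname{Im}u)=\ln4+\tfrac14|u|^2+O(|u|^4).$$

By statement 3, $\langle\ell_n(\kappa)\rangle_N$ converges for every $\kappa$. Since $Z$ is even, the differences $\ell_n(-\kappa)-\ell_n(\kappa)$ for $\kappa=1$ and $\kappa=i$ show that $\langle\hat\mu_n(\theta)\rangle_N$ converges.

It follows that $\langle\mathbb E\,Z(\kappa u_n)\rangle_N$ converges for every $\kappa$. As real $\kappa\to0$,

$$4\kappa^{-2}\big(\mathbb E\,Z(\kappa u_n)-\ln4\big)\to\mathbb E|u_n|^2$$

uniformly in $n$. So $\langle\mathbb E|u_n|^2\rangle_N$ converges. By (1), $\|\mu_n\|_2\to0$, and (7) shows that $\langle|\hat\mu_n(\theta)|^2\rangle_N$ converges. Lemma 3 gives (F). ∎

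Sufficiency also holds when the heads have different RPEs that each satisfy (F). The proof is the same, with one measure $\nu_n$ and one operator $P$ per head.

The condition is easy to check for the usual encodings.

**Corollary 5.** *Condition (F) holds if $\sum_t|b_{t+1}-b_t|<\infty$, or if $r_t$ is a finite linear combination of sinusoids and a constant.*

*Proof.* In the first case we may assume $B=\infty$ and $e^{i\theta}\ne1$. Summation by parts bounds $\sum_{t<n}b_te^{it\theta}$ uniformly in $n$, so $\hat\mu_n(\theta)\to0$.

In the second case, the exponential series expresses $b$ as a uniform limit of trigonometric polynomials. So $\frac1n\sum_{t<n}b_te^{it\theta}$ converges for every $\theta$. The limit at $\theta=0$ is positive because $r$ is bounded. ∎

The first case includes every summable RPE, every nonincreasing RPE and every eventually constant RPE. The second includes Sandwich. Qin, Zhong, and Deng list Sandwich as summable in a range of parameters. This cannot hold, since a bounded bias has $\inf_tb_t>0$. Corollary 5 supplies a guarantee for it in the sense of Section 2.3.

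Although summability is not necessary, it is the best test that uses only the order of magnitude of $b_t$.

**Theorem 6.** *Let $0<\epsilon\le\frac12$. Then $B<\infty$ if and only if (F) holds for every $b'$ with $|b'_t-b_t|\le\epsilon b_t$ for all $t$.*

*Proof.* If $b$ is summable, so is every such $b'$. Suppose that $B=\infty$, and put $\eta=\epsilon/48$ and $N_0=0$. By Lemma 3, choose increasing $\eta$-slow integers $N_k$, $k\ge1$, with $B_{N_k}\ge2^kB_{N_{k-1}}$. Parseval's identity and (1) give

$$\sum_{k\ge1}\frac1{2\pi}\int_0^{2\pi}|\hat\mu_{N_k}(\theta)|^2d\theta\le\sum_{k\ge1}\frac1{B_{N_k}}<\infty.$$

So $\hat\mu_{N_k}\to0$ almost everywhere. Fix $\theta$ for which this holds at both $\theta$ and $2\theta$, and define

$$b'_t=b_t\big(1+(-1)^k\epsilon\cos t\theta\big)\qquad(N_{k-1}\le t<N_k).$$

The offsets below $N_{k-1}$ carry a vanishing share of $B_{N_k}$. Hence $B'_{N_k}/B_{N_k}\to1$. Using $e^{it\theta}\cos t\theta=(1+e^{2it\theta})/2$, we get

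$$\hat\mu'_{N_k}(\theta)=(-1)^k\epsilon/2+o(1).$$

For $n\in I_{N_k}$ we have $B'_n-B'_{N_k}\le3\eta B_{N_k}\le6\eta B'_{N_k}$. By (1), $|\hat\mu'_n(\theta)-\hat\mu'_{N_k}(\theta)|\le12\eta=\epsilon/4$. So the means of $\hat\mu'_n(\theta)$ over the blocks $I_{N_k}$ do not converge, and (F) fails for $b'$. ∎

### 3.3 Theoretical receptive field

Let $\xi$ be a random distance with $\Pr(\xi=t)=b_t/B$. If $B=\infty$, set $\xi=\infty$. For independent copies $\xi_1,\xi_2,\dots$ and integers $j$, define

$$\tau_j^{(l)}=\Pr(\xi_1+\dots+\xi_l\ge j),\qquad \tau_j=\tau_j^{(1)},\qquad \bar\tau_m=\frac1m\sum_{j=1}^m\tau_j=\frac{\mathbb E\min(\xi,m)}m.$$

Adding distances across layers is the idea behind attention rollout (Abnar and Zuidema 2020; Wu et al. 2025). Here it gives the worst-case window error of the nonlinear model.

**Theorem 7.** *Every $\mathcal F\in\mathcal T$ satisfies $\Delta_j(\mathcal F)\le C\tau_j^{(L)}$ for all $j\ge1$. One depth-$L$ model on two tokens satisfies $\Delta_j\ge\tau_j^{(L)}$ for all $j\ge1$.*

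*Proof.* We show that the window error at layer $l$ is at most $C_l\tau_j^{(l)}$, with $C_l\ge2\Lambda$. At layer $0$ the error is zero.

Let $n\ge j$ and compare the measures in (2) for the lengths $n$ and $j$. For $t<j$ we have $\mu_n(t)\le\mu_j(t)$, so we can match mass $\mu_n(t)$ at the same offset. Its cost per unit is at most $C_{l-1}\tau_{j-t}^{(l-1)}$. Mass at an offset $t\ge j$ costs at most $2\Lambda$, which obeys the same bound because then $\tau_{j-t}^{(l-1)}=1$. The Wasserstein distance is therefore at most

$$C_{l-1}\sum_{t<n}\mu_n(t)\tau_{j-t}^{(l-1)}\le C_{l-1}\tau_j^{(l)}.$$

The last step holds because $\tau_{j-t}^{(l-1)}$ is nondecreasing in $t$ and $\xi$ stochastically dominates $\mu_n$. Since $\tau_j^{(l-1)}\le\tau_j^{(l)}$, Lemma 1 closes the induction with $C_l=2CC_{l-1}$.

For the lower bound, use the tokens $0$ and $1$, and let each layer return the $\mu_n$-average of its inputs. Take $x_{-t}=1$ exactly when $t\ge j$. Then $h_j^L(x)=0$, while

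$$1-h_n^L(x)=\sum_{t_1+\dots+t_L<j}\ \prod_{k=1}^L\mu_{n-t_1-\dots-t_{k-1}}(t_k)\ \longrightarrow\ 1-\tau_j^{(L)}$$

as $n\to\infty$. ∎

The upper bound does not use finiteness of the vocabulary, so it applies to arbitrary bounded queries, keys and values. The receptive field at depth $L$ is thus governed by the quantiles of $\xi_1+\dots+\xi_L$. For $L=1$ these are the theoretical receptive fields of Qin, Zhong, and Deng. For perplexity, depth affects only the constant.

**Theorem 8.** *For every $\mathcal F\in\mathcal T$, every stationary source $X$ and every $m\ge1$,*

$$G_m(\mathcal F,X)\le C\bar\tau_m.$$

*There is a fixed one-layer model on two tokens such that, for every RPE and every $m$, some stationary two-state Markov source gives $G_m\ge\bar\tau_m/115200$. If $B<\infty$, one source works for all large $m$.*

*Proof.* Theorem 7 gives $|\ell_n-\ell_j|\le C\tau_j^{(L)}$ for $n\ge j$. For $N>m$, the difference $\ln\mathrm{ppl}_N-\ln\mathrm{ppl}_m$ equals $1-m/N$ times the mean of $\ell_n-\ell_j$ over $j\le m<n\le N$. The upper bound follows from

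$$\sum_{j=1}^m\tau_j^{(L)}=\mathbb E\min(\xi_1+\dots+\xi_L,m)\le Lm\bar\tau_m.$$

For the lower bound, let $K$ be the largest $j\in\{0,\dots,m\}$ with $\tau_j\ge\frac12$, and put $\rho=2^{-1/\max(K,1)}$. Take the symmetric Markov chain on $\{-1,1\}$ with $\mathbb E[X_0X_t]=\rho^{|t|}$. Give token $z$ the logit $\kappa zu_n$, with $u_n$ as in (6) and $\kappa=1/480$. Then

$$\ell_n=\mathbb E\ln(2\cosh\kappa u_n)-\kappa\rho\gamma_n,\qquad \gamma_n=\sum_{t<n}\mu_n(t)\rho^t.$$

With $\rho^\infty=0$, we have $\gamma_n\to\gamma=\mathbb E\rho^\xi$ and

$$\gamma_j-\gamma=\mathbb E\big[(\gamma_j-\rho^\xi)\mathbf 1_{\xi\ge j}\big].$$

The integrand is nonnegative because $\gamma_j\ge\rho^{j-1}$. We claim that

$$\sum_{j=1}^m(\gamma_j-\gamma)\ge\frac1{60}\sum_{j=1}^m\tau_j.\tag{8}$$

If $K=0$, then $\mu_j(0)>\frac12$ and $\gamma_j-\rho^j\ge\mu_j(0)(1-\rho^j)\ge\frac14$. So $\gamma_j-\gamma\ge\tau_j/4$. If $K\ge1$, consider two disjoint ranges.

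- For $j\le\lceil K/2\rceil$ we have $\gamma_j\ge2^{-1/2}$. On the event $\xi\ge K$, which has probability at least $\frac12$, we have $\rho^\xi\le\frac12$. So $\gamma_j-\gamma>\frac1{10}$. These terms total at least $K/20\ge\frac1{60}\sum_{1\le j<3K}\tau_j$.
- For $3K\le j\le m$, maximality of $K$ gives $\Pr(\xi\le K)>\frac12$. So $\gamma_j\ge\frac14$, while $\rho^j\le\frac18$. Hence $\gamma_j-\gamma\ge\tau_j/8$.

This proves (8).

By (1), $|u_n-u_j|\le2\tau_j$ for $n\ge j$. The function $\ln\cosh\kappa u$ is $\kappa^2$-Lipschitz on $[-1,1]$. Therefore

$$\liminf_n\ell_n-\ell_j\ge\kappa\rho(\gamma_j-\gamma)-2\kappa^2\tau_j.$$

Average over $j\le m$, and use $\rho\ge\frac12$ and $\liminf_N\ln\mathrm{ppl}_N\ge\liminf_n\ell_n$. This gives

$$G_m\ge\Big(\frac\kappa{120}-2\kappa^2\Big)\bar\tau_m=\frac{\bar\tau_m}{115200}.$$

Finally, if $B<\infty$, then $K$ is constant for large $m$. ∎

Both $\tau_j^{(L)}$ and $\bar\tau_m$ tend to zero exactly when $B<\infty$. So three properties are equivalent: summability, the window property for all models, and $\sup_XG_m\to0$ for all models. Qin, Zhong, and Deng hypothesized that an extrapolating RPE must act like a window. This is true when one training length must serve all sources. By Corollary 5, it is false when the training length may depend on the source.

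### 3.4 Rates for divergent series

When $B=\infty$, Theorem 8 shows that a rate needs an assumption on the data. We say that $X$ has *short memory* if

$$\Gamma=\max_{z\in\mathcal V}\sum_{t\in\mathbb Z}\big|\operatorname{Cov}(\mathbf 1_{X_0=z},\mathbf 1_{X_t=z})\big|<\infty.$$

Put

$$f_n=\|\mu_n\|_2,\qquad R_L(N)=\sum_{k=0}^{L-1}\langle(P^kf)_n\rangle_N,\qquad R_L^*(m)=\sup_{N\ge m}R_L(N).$$

If $B=\infty$, then $R_L^*(m)\to0$ by (1) and Lemma 2.

**Theorem 9.** *Suppose that $B=\infty$. Every $\mathcal F\in\mathcal T$ and every short-memory source satisfy $G_m\le C\sqrt\Gamma\,R_L^*(m)$. One depth-$L$ ReLU model on independent fair bits satisfies $G_m\ge c_LR_L^*(m)$ for all $m$, where $c_L>0$ depends only on $L$.*

*Proof.* Let $\pi_z=\Pr(X_0=z)$. Define $g^0=\mathrm{emb}$ and

$$g^l(z)=\Psi_l\Big(g^{l-1}(z),\sum_{z'}\pi_{z'}\delta_{g^{l-1}(z')}\Big),\qquad a_n^l=\mathbb E\|h_n^l(X)-g^l(X_0)\|.$$

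The weighted frequency $\sum_t\mu_n(t)\mathbf 1_{X_{-t}=z}$ has mean $\pi_z$. Its variance is at most $\Gamma f_n^2$, since $\sum_s\mu_n(s)\mu_n(s+t)\le f_n^2$ for every $t$. The Wasserstein distance between two measures on the same atoms in $D$ is at most $\Lambda$ times the $\ell^1$ distance of their weights. Combining this with the coupling used for (4), we obtain

$$a^l\le C\big(a^{l-1}+Pa^{l-1}+\sqrt\Gamma f\big),\qquad a^0=0.$$

So $a^L\le C\sqrt\Gamma\sum_{k<L}P^kf$. Let $\ell_\infty$ be the expected loss of the state $g^L(X_0)$. Then $|\ln\mathrm{ppl}_N-\ell_\infty|\le C\sqrt\Gamma R_L(N)$, which gives the upper bound.

For the lower bound, take independent uniform tokens in $\{-1,1\}$. Let the first layer output $|u_n|=\mathrm{ReLU}(u_n)+\mathrm{ReLU}(-u_n)$. Let each later layer output half the sum of its current input and the $\mu_n$-average of its inputs. Since $\mathbb Eu_n^2=f_n^2$ and $\mathbb Eu_n^4\le3f_n^4$, Hölder's inequality gives $\mathbb E|u_n|\ge f_n/\sqrt3$. Hence

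$$\mathbb Eh_n^L\ge\frac{2^{1-L}}{\sqrt3}\big((\mathrm{Id}+P)^{L-1}f\big)_n\ge\frac{2^{1-L}}{\sqrt3}\sum_{k<L}(P^kf)_n.$$

Give token $z$ the logit $z(1+h_n^L)$. Here $g^L=0$, so $\ell_\infty=\ln(2\cosh1)$. Convexity gives

$$\ell_n=\mathbb E\ln\big(2\cosh(1+h_n^L)\big)\ge\ell_\infty+\tanh(1)\,\mathbb Eh_n^L.$$

Thus $\ln\mathrm{ppl}_N-\ell_\infty\ge2c_LR_L(N)$ with $c_L=2^{-L}\tanh(1)/\sqrt3$. For $N\ge m$ the left side is at most $2G_m$, because $\ell_\infty=\lim_n\ln\mathrm{ppl}_n$. ∎

The limiting state in this proof depends only on the current token, as the known dilution of attention suggests (Veličković et al. 2025; Lian 2026). Stable perplexity therefore need not be low perplexity. The content of Theorem 9 is the two-sided rate.

Table 1 evaluates Theorems 8 and 9, with the calculations given in the Supplementary Material. Among the power laws, the rate is polynomial on both sides of $\alpha=1$ and logarithmic only at $\alpha=1$.

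**Table 1: Sharp order of the perplexity gap.** The order is an upper bound for each fixed model and short-memory source, and some such pair attains it.

| Weights $b_t$ | Series | Order of $G_m$ |
|---|---|---|
| ALiBi, $e^{-\ln^2t}$, or $t^{-\alpha}$ with $\alpha>2$ | converges | $1/m$ |
| $t^{-2}$ | converges | $(\ln m)/m$ |
| $t^{-\alpha}$ with $1<\alpha<2$ | converges | $m^{1-\alpha}$ |
| $1/(t\ln t)$ | diverges | $1/\ln\ln m$ |
| $1/t$ | diverges | $1/\ln m$ |
| $t^{-\alpha}$ with $1/2<\alpha<1$ | diverges | $m^{\alpha-1}$ |
| $t^{-1/2}$ | diverges | $\sqrt{(\ln m)/m}$ |
| Sandwich, or $t^{-\alpha}$ with $0\le\alpha<1/2$ | diverges | $m^{-1/2}$ |

### 3.5 Two new RPEs

**Type A: two values are enough to break extrapolation.** Let

$$b_t=\tfrac14\big(3+(-1)^{t+\lfloor\log_2(t+1)\rfloor}\big)\in\{\tfrac12,1\}.$$

At $N=2^k-1$ we have $B_N=3N/4+O(1)$ and $\sum_{t<N}(-1)^tb_t=\frac14\sum_{j<k}(-2)^j+O(1)$. So $\hat\mu_N(\pi)=(-1)^{k+1}/9+o(1)$. By (1), this value moves by at most $0.04$ on $(N,1.01N]$. The block means do not converge, so (F) fails. By Theorem 4, some one-layer model has a perplexity that never converges on some ergodic source.

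**Type B: ordinary convergence would be too strong in (F).** Start with $b_0=1$ and all other weights zero. At stage $k$, let $M$ be the number of ones placed so far. Beyond them, put $M$ ones at consecutive even offsets, followed by $kM$ ones at consecutive offsets. Space the stages so that they occupy a set of density zero. Between stages $k$ and $k+1$, for $e^{i\theta}\ne1$,

$$|\hat\mu_n(\theta)|\le\frac{2M+2/|1-e^{i\theta}|}{(k+2)M}\to0.$$

So (F) holds, and every model extrapolates on every source. Yet $\hat\mu_n(\pi)\to\frac12$ along the ends of the even runs, so it has no ordinary limit.

## 4 Empirical Comparison

We ran no new experiments, but the theory can be compared with the tables of Qin, Zhong, and Deng.

**Convergent series.** If $\mathbb E\xi<\infty$, Theorem 7 makes $|\ell_n-\lim_k\ell_k|$ summable. Hence $\ln\mathrm{ppl}_n=a+a'/n+o(1/n)$ for constants $a,a'$. We fitted these constants to the reported ALiBi perplexities at lengths 512 and 1024. At length 9216 the fit lies between 0.2% and 2% below the reported values.

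| Length 9216 | Wikitext-103 | Books | Github | WikiBook |
|---|---|---|---|---|
| Fit | 22.08 | 6.93 | 2.01 | 16.01 |
| Reported | 22.12 | 6.98 | 2.05 | 16.33 |

**Divergent series.** They report that $1/t$ and $1/(t\ln t)$ fail at training length 512. Both satisfy (F), but they have the two slowest rates in Table 1. Failure at this length is consistent with Theorem 4.

## 5 Conclusion

For additive RPEs that are bounded above, Condition (F) decides exactly whether all bounded Lipschitz transformers extrapolate on all stationary sources. Convergence of the RPE series is a strictly stronger property, equivalent to uniformity over sources and to robustness under perturbation. Our bounds on the perplexity gap are sharp in their dependence on the RPE and the training length. Their constants can grow exponentially with the depth and the score bound, so they do not certify a numerical training length for a practical model.

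## Supplementary Material

### Examples

We derive Table 1. Its weights are positive and have the stated order as $t\to\infty$. Sandwich is the case $\alpha=0$. Implied constants in this section may depend on the RPE and on $L$.

**Convergent series.** In the first row $0<\mathbb E\xi<\infty$, so $\bar\tau_m\asymp1/m$. For $b_t\asymp t^{-\alpha}$ with $1<\alpha\le2$, we have $\tau_j\asymp j^{1-\alpha}$. Averaging over $j\le m$ gives the next two rows. The Markov source of Theorem 8 has short memory.

**Divergent series.** Comparing sums with integrals shows that

$$f_m=\frac{\big(\sum_{t<m}b_t^2\big)^{1/2}}{B_m}$$

has the order listed in each of the last five rows. Each of these orders satisfies

$$f_n\lesssim f_s\lesssim(n/s)^{3/4}f_n\qquad(1\le s\le n).\tag{9}$$

In each row $b$ is comparable to a nonincreasing sequence, so $\mu_n(t)\lesssim1/n$ for $n/2\le t<n$. Splitting the sum at $t=n/2$ gives

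$$(Pf)_n\lesssim f_n+\frac1n\sum_{s\le n/2}(n/s)^{3/4}f_n\lesssim f_n.$$

Since $P$ preserves inequalities, $P^kf\lesssim f$ for $k<L$. By (9), $\langle f_n\rangle_N\asymp f_N$ and $\sup_{N\ge m}f_N\asymp f_m$. Therefore $R_L^*(m)\asymp f_m$, and Theorem 9 gives the remaining rows.
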